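# An inertial projection algorithm with accelerated rate for smooth split equality problems under a cone condition or an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Jiang proved weak convergence of an inertial projection algorithm for the consistent linear split equality problem, with inertial parameters that stay away from 1 and satisfy a summability condition. We prove their theorem under a single weaker condition on the inertia. We also extend it to nonlinear operators with bounded derivatives that satisfy a weak tangential cone condition and a weak closedness condition. If the derivatives are Lipschitz, an explicit choice of inertia and stepsize, using no operator norm and no line search, gives Fejér monotone iterates with residual $o(1/k)$. Without the cone condition, we obtain accelerated local convergence in norm under a Hölder error bound with exponent greater than $1/2$. The exponent $1/2$ does not suffice.

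**Keywords:** Split equality problem, inertial extrapolation, Fejér monotonicity, tangential cone condition.

**MSC:** 47J25, 65J15, 90C26.

## 1. Introduction

This paper treats the split equality problem (SEP) without assuming that its operators are linear.

**Problem 1.1.** Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be Fréchet differentiable. Find
$$x\in C,\quad y\in Q\quad\text{with}\quad A(x)=B(y).$$

Write $z=(x,y)$, $S=C\times Q$ and $F(z)=A(x)-B(y)$. When $Q$ is a point, Problem 1.1 is a nonlinear operator equation with a convex constraint.

For bounded linear $A$ and $B$, Dong and Jiang [11] studied the following iteration.

**Algorithm 1.2.** Given $z_0,z_1$ and $\sigma\in(0,1)$, compute for $k\ge1$
$$\begin{cases}\bar z_k=(\bar x_k,\bar y_k)=z_k+\alpha_k(z_k-z_{k-1}),\\ x_{k+1}=P_C\big(\bar x_k-\gamma_kA'(\bar x_k)^*F(\bar z_k)\big),\\ y_{k+1}=P_Q\big(\bar y_k+\gamma_kB'(\bar y_k)^*F(\bar z_k)\big),\end{cases}$$
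where $\alpha_k\in[0,1]$, $0<\gamma_k\le\sigma\pi_k$, and
$$\pi_k=\frac{\|F(\bar z_k)\|^2}{\max\{\|A'(\bar x_k)^*F(\bar z_k)\|^2,\ \|B'(\bar y_k)^*F(\bar z_k)\|^2\}}.$$
We set $\pi_k=\infty$ if the denominator vanishes.

They use the stepsize $\gamma_k=\sigma_k\pi_k$ of [10], with $\sigma_k\in[\varepsilon,1-\varepsilon]$. Their main theorem [11, Theorem 3.4] gives weak convergence under the conditions

- (C1) $\sup_k\alpha_k<1$;
- (C2) $\sum_k\alpha_k\|z_k-z_{k-1}\|^2<\infty$;
- (C3) $\alpha_k\|z_k-z_{k-1}\|\to0$.

Under these hypotheses the worst-case residual is at least of order $k^{-1/2}$ (Example 4.1). We replace the three conditions by a weaker one, which permits $\alpha_k=1$ whenever the last step is short relative to the residual. Put
$$r_k=F(z_k),\quad \bar r_k=F(\bar z_k),\quad d_k=z_k-z_{k-1},\quad g_k=\gamma_kF'(\bar z_k)^*\bar r_k,\quad b_k=\gamma_k\|\bar r_k\|^2 .$$

**Algorithm 1.3.** Choose $z_0=z_1\in S$ and $\sigma,\kappa,\lambda>0$. Set $\alpha_1=0$ and $\lambda_1=\lambda$. Run Algorithm 1.2 with
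$$\gamma_k=\min\{\lambda_k,\sigma\pi_k\},\qquad \alpha_{k+1}=\begin{cases}1,&\|d_{k+1}\|^2\le\kappa b_k,\\0,&\text{otherwise.}\end{cases}\tag{1.1}$$
Call step $k$ *regular* if
$$\gamma_k\|r_{k+1}\|^2\le b_k+2\langle g_k,z_{k+1}-\bar z_k\rangle+\tfrac12\|z_{k+1}-\bar z_k\|^2.\tag{1.2}$$
Set $\lambda_{k+1}=\gamma_k$ after a regular step and $\lambda_{k+1}=\gamma_k/2$ otherwise. Stop if $r_k=0$.

No step is repeated, so each iteration uses one projection onto $C$ and one onto $Q$. Under the cone, closedness and smoothness assumptions of Section 3, we show that these iterates are Fejér monotone, converge weakly, and satisfy $\|r_k\|=o(1/k)$. We also prove a uniform $O(1/k)$ bound for the best residual. This worst-case order is optimal already for linear equations [20].

For linear operators the order itself is known. FISTA [6] attains $O(1/k)$, and a variant attains $o(1/k)$ [3]. Their iterates converge weakly [7, 8, 16], but not always strongly [5], and they need not be Fejér monotone. These results use the convexity of $\|F\|^2$, which can fail near every solution under our assumptions (Example 4.2).

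The closest nonlinear work is the two-point gradient method of Hubmer and Ramlau [14]. The idea of bounding the inertial term by the residual under the tangential cone condition is theirs. They prove convergence under an additional summability condition and observe acceleration numerically. Their proof of acceleration in [15] assumes a locally convex residual functional.

Our cone condition also makes $\|F\|^2$ quasar-convex. Accelerated bounds on function values are known for that class, by means of a binary search [13], randomization without constraints [24], or inner iterations with logarithmic losses [18]. We know of no earlier method that combines the accelerated order with Fejér monotonicity and convergence of the iterates in this setting.

Restarting is due to earlier authors, see [21, 22], and undamped inertia with restarts appears in [17, 23]. Inequality (1.2) is a form of the descent test of [6].

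Section 2 collects standard tools, Section 3 contains the convergence theorems, and Section 4 gives three examples.

## 2. Preliminaries

The first two lemmas can be found in [4].

**Lemma 2.1.** *The projection $P_S$ is nonexpansive, and $\langle v-P_Sv,u-P_Sv\rangle\le0$ for all $v$ and all $u\in S$.*

**Lemma 2.2** (Opial). *Let $\Gamma\neq\emptyset$. Suppose that $\|z_k-u\|$ converges for every $u\in\Gamma$ and that all weak cluster points of $(z_k)$ lie in $\Gamma$. Then $(z_k)$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3.** *Suppose that $\|F'\|\le M$ and that $F'$ is $L$-Lipschitz on a convex set containing $z$ and $z+v$. Then*
$$\|F(z+v)-F(z)-F'(z)v\|\le\tfrac L2\|v\|^2,\tag{2.1}$$
$$\|F(z+v)\|^2\le\|F(z)\|^2+2\langle F(z),F'(z)v\rangle+(M^2+L\|F(z)\|)\|v\|^2.\tag{2.2}$$

*Proof.* The first inequality is Taylor's estimate. For the second, expand $\|F(z)+(F(z+v)-F(z))\|^2$ and apply (2.1). ∎

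## 3. The main results

Let $\Omega$ be a closed convex set on which $\|F'\|\le M$, where $M>0$. Put $\Gamma=\{z\in S\cap\Omega:F(z)=0\}$. Fix $\mu\in(0,1]$ and $\sigma,\kappa>0$ with
$$\nu:=\mu-\sigma-\kappa>0.$$
The letter $c$ denotes positive constants depending only on $\mu,\sigma,\kappa$, and $\mathbb B(u,R)$ is a closed ball. The following assumptions will be invoked as needed.

**(A1)** $\Gamma\ne\emptyset$, and for all $z\in\Omega$ and $u\in\Gamma$,
$$\langle F(z),F'(z)(z-u)\rangle\ge\mu\|F(z)\|^2.\tag{3.1}$$

**(A2)** If $v_n\in S\cap\Omega$, $v_n\rightharpoonup v$ and $F(v_n)\to0$, then $F(v)=0$.

**(A3)** $F'$ is $L$-Lipschitz on $\Omega$.

**(C)** $\sum_k\delta_k<\infty$, where $b_0=\delta_0=0$ and
$$\varepsilon_k=\alpha_k\big[\|d_k\|^2-\kappa b_{k-1}\big]_+,\qquad \delta_k=\alpha_k\delta_{k-1}+\varepsilon_k .$$

**Remark 3.1.**

(1) A consistent linear SEP satisfies (A1)–(A3) on the whole space, with $\mu=1$ and $L=0$.

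(2) Suppose that $\Gamma\ne\emptyset$ and that the tangential cone condition of [12] holds with some $\eta<1$:
$$\|F(v)-F(z)-F'(z)(v-z)\|\le\eta\|F(v)-F(z)\|\qquad(z,v\in\Omega).\tag{3.2}$$
Then (A1) holds with $\mu=1-\eta$. Also (A2) holds, because for $u\in\Gamma$,
$$(1-\eta)\|F(v)\|\le\|F'(u)(v-u)\|\le(1+\eta)\|F(v)\|.$$

(3) Conditions (C1) and (C2) imply (C), since $\sum\delta_k\le\sum\varepsilon_k/(1-\sup\alpha_k)$. Algorithm 1.3 satisfies (C) with $\delta_k=0$.

For $u\in S$, put $\varphi_k=\|z_k-u\|^2$ and $p_k=\varphi_{k-1}-\varphi_k-2\kappa b_{k-1}$.

**Lemma 3.2.** *Algorithm 1.2 satisfies $\|g_k\|^2\le2\sigma b_k$ and*
$$\|\bar z_k-u\|^2\le\varphi_k-\alpha_kp_k+2\varepsilon_k,\tag{3.3}$$
$$p_{k+1}\ge\alpha_kp_k+2\nu b_k-2\varepsilon_k+2\big(\langle g_k,\bar z_k-u\rangle-\mu b_k\big).\tag{3.4}$$

*Proof.* The bound on $g_k$ follows from $\gamma_k\le\sigma\pi_k$. The identity
$$\|\bar z_k-u\|^2=\varphi_k-\alpha_k(\varphi_{k-1}-\varphi_k)+\alpha_k(1+\alpha_k)\|d_k\|^2$$
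gives (3.3). Since $z_{k+1}=P_S(\bar z_k-g_k)$,
$$\varphi_{k+1}\le\|\bar z_k-u\|^2-2\langle g_k,\bar z_k-u\rangle+2\sigma b_k.$$
Together with (3.3), this gives (3.4). ∎

**Theorem 3.3.** *Assume (A1), (A2), (C) and $\inf\gamma_k>0$. Suppose that the points $z_k,\bar z_k$ of Algorithm 1.2 lie in $\Omega$. Then $\sum_k(\|r_k\|^2+\|d_k\|^2)<\infty$, and $(z_k)$ converges weakly to a point of $\Gamma$.*

*Proof.* Fix $u\in\Gamma$. The last term of (3.4) is nonnegative. Since $p_1=0$ when $d_1=0$, there is $N\ge2$ with $\alpha_1p_1-2\varepsilon_1\ge-N\delta_1$. Induction in (3.4) gives $p_{k+1}\ge2\nu b_k-N\delta_k$. Hence
$$\varphi_{k+1}\le\varphi_k-2\nu b_k+N\delta_k .$$
Thus $(\varphi_k)$ converges and $\sum b_k<\infty$.

Next, $\alpha_k\|d_k\|^2\le\kappa b_{k-1}+\delta_k$ is summable. For $k\ge2$ we have $z_k\in S$, so
$$\|d_{k+1}\|\le\alpha_k\|d_k\|+\|g_k\|,\qquad\|r_k\|\le\|\bar r_k\|+M\alpha_k\|d_k\|.$$
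This proves square summability. By (A2), all weak cluster points lie in $\Gamma$, and Lemma 2.2 applies. ∎

The stepsize of [11] satisfies $\varepsilon/M^2\le\gamma_k\le(1-\varepsilon)\pi_k$; its value is immaterial when $\bar r_k=0$. By Remark 3.1, Theorem 3.3 therefore contains [11, Theorem 3.4].

From now on we study Algorithm 1.3 and assume that it does not stop at a solution. Its stepsizes are nonincreasing. Define $E_0=\lambda\|r_1\|^2$ and
$$E_k=\gamma_k\|r_{k+1}\|^2+\|d_{k+1}\|^2,\qquad h_k=b_k+\alpha_k\|d_k\|^2,\qquad a_k=L\gamma_k\|\bar r_k\| .$$
Then $E_k>0$, and (1.1) gives $h_k\le b_k+\alpha_kb_{k-1}$. Put $q=\max\{3/4,\,2/(2+\kappa)\}$.

**Lemma 3.4.** *Assume (A3). Let step $k$ be regular, with $z_k,\bar z_k\in\Omega$. Then:*

1. *$E_k\le3h_k$.*
2. *$E_k\le(1+a_k)E_{k-1}$. If $\alpha_k=0$, then $E_k\le\gamma_k\|r_k\|^2$.*
3. *If $\alpha_{k+1}=0$, then $\gamma_k\|r_{k+1}\|^2\le(q+a_k)E_{k-1}$.*
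4. *$\min\{a_k,1\}\le3L\sqrt{\gamma_kE_{k-1}}$. If $a_k\le1$, then $b_k\le8E_{k-1}$.*

*Proof.* Put $\Delta=z_{k+1}-\bar z_k$, $U=\gamma_k\|r_k\|^2$ and $V=\alpha_k\|d_k\|^2$. Then $U+V\le E_{k-1}$.

Lemma 2.1 gives $\langle\Delta+g_k,d_{k+1}\rangle\le0$. Since $d_{k+1}=\Delta+\alpha_kd_k$ and $\alpha_k\in\{0,1\}$, this reads
$$\|d_{k+1}\|^2+\|\Delta\|^2+2\langle g_k,\Delta\rangle\le V-2\alpha_k\langle g_k,d_k\rangle .$$
Adding (1.2), we get
$$E_k+\tfrac12\|\Delta\|^2\le b_k+V-2\alpha_k\langle g_k,d_k\rangle .$$
Assertion 1 follows from $\|g_k\|^2\le2b_k$.

By (2.1), $-2\alpha_k\langle g_k,d_k\rangle\le2\gamma_k\langle\bar r_k,r_k-\bar r_k\rangle+a_kV$. Therefore
$$E_k+\tfrac12\|\Delta\|^2\le2\sqrt{b_kU}-b_k+(1+a_k)V.\tag{3.5}$$
Assertion 2 follows from $2\sqrt{b_kU}-b_k\le U$.

If $\alpha_{k+1}=0$, then $\frac12\|d_{k+1}\|^2\ge\frac\kappa2b_k$. Also $\frac12\|d_{k+1}\|^2+\frac12\|\Delta\|^2\ge V/4$. So (3.5) yields
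$$\gamma_k\|r_{k+1}\|^2\le2\sqrt{b_kU}-\big(1+\tfrac\kappa2\big)b_k+\big(\tfrac34+a_k\big)V\le\frac{2U}{2+\kappa}+\big(\tfrac34+a_k\big)V,$$
which proves assertion 3.

Finally, (3.5) implies $b_k\le2\sqrt{b_kE_{k-1}}+(1+a_k)E_{k-1}$. For $a_k\le1$ this gives $b_k\le8E_{k-1}$. Multiply the same inequality by $L^2\gamma_k$ and write $w=L\sqrt{\gamma_kE_{k-1}}$. We obtain $a_k^2\le2a_kw+(1+a_k)w^2$. If $w\le1/3$, this forces $a_k\le3w$. Otherwise $1<3w$. ∎

Fix $c_0\in(0,1/2]$, depending only on $\kappa$, such that $\bar q:=(q+c_0)e^{c_0}<1$. Given $K\in\mathbb N\cup\{\infty\}$, we divide the regular steps $k\le K$ into *blocks*. Let $s$ be the first regular step not yet assigned. Its block is the longest interval $[s,t]$ of regular steps, with $t\le K$, such that
$$E_j>\bar qE_s\quad(s\le j\le t),\qquad\sum_{j=s+1}^ta_j\le c_0 .$$
Its length is $n=t-s+1$. A block with $t<K$ is of

- type I if step $t+1$ is irregular;
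- type II if step $t+1$ is regular and $E_{t+1}\le\bar qE_s$;
- type III otherwise, in which case $\sum_{j=s+1}^{t+1}a_j>c_0$.

A *chain* is a maximal string of consecutive blocks in which every block except the last is of type II. Along a chain, the starting values $E_s$ decrease at least by the factor $\bar q$.

**Lemma 3.5.** *Assume (A3), and let $z_k,\bar z_k,z_{k+1}\in\Omega$ for $k\le K$.*

1. *In a block, $E_j\le2E_s$ and $h_j\ge E_s/4$. Moreover, $\alpha_j=1$ for $s+2\le j\le t$.*
2. *A block of type III satisfies $1/\gamma_s\le cL^2n^2E_s$.*
3. *If $\|\bar r_k\|\le MR/\mu$ for $k\le K$, then for these $k$,*
$$\gamma_k\ge\gamma_*:=\min\Big\{\lambda,\ \frac\sigma{M^2},\ \frac1{4(M^2+LMR/\mu)}\Big\}.$$
*In this case there are at most $1+\log_2(\gamma_1/\gamma_*)$ irregular steps, and the sum of $1/\gamma_k$ over them is at most $2/\gamma_*$.*

*Proof.* By Lemma 3.4, $E_j\le e^{c_0}E_s\le2E_s$ and $h_j\ge\bar qE_s/3\ge E_s/4$. If $\alpha_j=0$ for some $s+2\le j\le t$, the same lemma gives
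$$E_j\le\gamma_{j-1}\|r_j\|^2\le(q+c_0)E_{j-2}\le\bar qE_s,$$
which is impossible.

For a block of type III, Lemma 3.4 gives
$$c_0<\sum_{j=s+1}^{t+1}\min\{a_j,1\}\le3nL\sqrt{2\gamma_sE_s}.$$

Finally, $\pi_k\ge1/M^2$. By (2.2), step $k$ is regular whenever $\gamma_k(M^2+LMR/\mu)\le1/2$. An irregular step has $\gamma_{k+1}\le\gamma_k/2$. These facts prove assertion 3. ∎

We write $\Theta=\lambda^{-1/2}+M+LR$, so that $1/\gamma_*\le c\Theta^2$. In the next theorem, $u$ need not be a solution.

**Theorem 3.6.** *Let $u\in S$ and $R=\|z_1-u\|$. Assume (A3), and let $\Omega$ contain $\mathbb B(u,R)\cap\operatorname{aff}S$. Let $K\ge1$, and suppose that (3.1) holds for this $u$ at every $\bar z_k\in\Omega$ with $k\le K$. Then*
$$\|z_{k+1}-u\|\le\|\bar z_k-u\|\le\|z_k-u\|\qquad(k\le K)\tag{3.6}$$
*and*
$$\min_{1\le k\le K+1}\|A(x_k)-B(y_k)\|\le\frac{c\,\Theta R}{K}.\tag{3.7}$$

*Proof.* Here $\varepsilon_k=0$ and $\alpha_1=0$. Induction in (3.3) and (3.4) gives $\bar z_k\in\Omega$, (3.6), and
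$$p_{k+1}\ge\alpha_kp_k+2\nu b_k\ge0 .$$
Let $I_k=\{i,\dots,k\}$, where $i\le k$ is the last index with $\alpha_i=0$. Then
$$\varphi_k-\varphi_{k+1}\ge2\nu\sum_{j\in I_k}b_j\ge\nu\sum_{j\in I_k}h_j.\tag{3.8}$$
In a block we have $s\in I_s$, and $[s+1,k]\subset I_k$ for $s<k\le t$. Summing (3.8) and using Lemma 3.5, we obtain
$$(n-1)^2E_s\le c\,\varphi_{s+1},\qquad n^2E_s\le c(\varphi_s-\varphi_{t+1}).\tag{3.9}$$
Consequently,
$$\sum_{\text{blocks}}n^2E_s\le cR^2,\qquad\sum_{\text{type III}}\frac1{\gamma_s}\le cL^2R^2.\tag{3.10}$$
Also, (3.1) gives $\|\bar r_k\|\le MR/\mu$, so Lemma 3.5(3) applies.

Let $\epsilon>0$ be the minimum in (3.7). The sum of $1/E_s$ over a chain is at most $c/(\gamma_{s'}\epsilon^2)$, where $s'$ starts its last block. That block ends at $K$, or is of type I, or is of type III. For type I we have $1/\gamma_{s'}\le1/\gamma_{t+1}$, and step $t+1$ is irregular. Lemma 3.5(3) and (3.10) now give
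$$\sum_{\text{blocks}}\frac1{E_s}\le\frac c{\epsilon^2}\Big(\frac1{\gamma_*}+L^2R^2\Big)\le\frac{c\Theta^2}{\epsilon^2}.$$
By (3.10) and the Cauchy–Schwarz inequality, the number of regular steps is $\sum n\le c\Theta R/\epsilon$.

Finally, $\nu\gamma_1\epsilon^2\le R^2$ by (3.8). So the number of irregular steps is at most
$$1+\log_2(\gamma_1/\gamma_*)\le2\sqrt{\gamma_1/\gamma_*}\le c\Theta R/\epsilon .$$
Hence $K\le c\Theta R/\epsilon$. ∎

**Theorem 3.7.** *Assume (A1)–(A3). Let $z^*\in\Gamma$ and $R=\|z_1-z^*\|$, and let $\Omega$ contain $\mathbb B(z^*,R)\cap\operatorname{aff}S$. Then Algorithm 1.3 has the following properties.*

1. *Inequality (3.6) holds for all $k$ and all $u\in\Gamma$, and $(z_k)$ converges weakly to a point of $\Gamma$.*
2. *Inequality (3.7) holds for all $K$, and*
$$\|r_k\|+\|d_k\|=o(1/k),\qquad\sum_kk\big(\|r_k\|^2+\|d_k\|^2\big)<\infty .$$
3. *If, in addition, $C$ and $Q$ are affine and (3.2) holds, then the convergence is strong.*

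*Proof.* Theorem 3.6 keeps all iterates in $\Omega$, and its proof shows $\gamma_k\ge\gamma_*$. Hence the derivations of (3.6), (3.8) and (3.9) apply to every $u\in\Gamma$. Theorem 3.3 completes assertion 1.

Take $K=\infty$. Every block is finite, since (3.9) applies to its initial segments. There are finitely many irregular steps. By (3.10) and $\gamma_s\le\lambda$, there are finitely many blocks of type III. Thus all late steps belong to one infinite chain $[s_i,t_i]$, $i\ge1$, with lengths $n_i$. Along this chain,
$$t_i\sqrt{E_{s_i}}\le s_1\sqrt{E_{s_i}}+\sum_{l\le i}\bar q^{(i-l)/2}n_l\sqrt{E_{s_l}} .$$
The right side is square summable, by (3.10) and Young's convolution inequality. On block $i$, both $k^2E_k$ and the sum of $kE_k$ are at most $2t_i^2E_{s_i}$. This proves assertion 2.

For assertion 3, we adapt the Cauchy sequence argument of [12]. Take $u=z^*$, and let $\Pi$ be the orthogonal projection onto $S-z^*$. Then $d_{k+1}=-\sum_{j\in I_k}\Pi g_j$. Applying (3.2) twice at $\bar z_j$ gives
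$$|\langle g_j,z_l-z^*\rangle|\le4b_j+2\gamma_j\|\bar r_j\|\|r_l\| .$$
For $s_1\le j<l$, we have $\gamma_*\|r_l\|^2\le E_{l-1}\le3E_j\le9h_j$. There are only finitely many $j<s_1$, and $(r_l)$ is bounded. Hence some constant $N$ satisfies $|\langle g_j,z_l-z^*\rangle|\le Nh_j$ for all $j<l$. By (3.8), for $k<l$,
$$\|z_k-z_l\|^2=\varphi_k-\varphi_l+2\langle z_l-z_k,z_l-z^*\rangle\le(1+2N/\nu)(\varphi_k-\varphi_l).$$
So $(z_k)$ is a Cauchy sequence. ∎

For data with noise level $\delta$, the classical bound on the stopping index of the Landweber iteration under (3.2) is $O(\delta^{-2})$ [12]. Algorithm 1.3 gives $O(\delta^{-1})$.

**Corollary 3.8.** *Let $F=F_0-\xi$, where $\|\xi\|\le\delta$ and $\delta>0$. Suppose that $F_0(u)=0$ for some $u\in S$, and that $F_0$ satisfies (3.2) and (A3) on a set $\Omega$ as in Theorem 3.6. Choose $\tau>0$ with $\mu:=1-\eta-(1+\eta)/\tau>\sigma+\kappa$. Then the first index $k_*$ with $\min\{\|r_k\|,\|\bar r_k\|\}\le\tau\delta$ satisfies*
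$$k_*\le2+\frac{c\Theta R}{\tau\delta},$$
*and $\|z_k-u\|$ is nonincreasing for $k\le k_*$.*

*Proof.* On $\Omega$,
$$\langle F(z),F'(z)(z-u)\rangle\ge(1-\eta)\|F(z)\|^2-(1+\eta)\delta\|F(z)\|.$$
So (3.1) holds wherever $\|F(z)\|>\tau\delta$. Apply (3.6) with $K<k_*$ and (3.7) with $K+1<k_*$. ∎

We finish with the error bound
$$\operatorname{dist}(z,\Gamma)\le\omega\|F(z)\|^\theta.\tag{3.11}$$
Part (b) below requires neither (A1) nor (A2).

**Theorem 3.9.** *Assume one of the following.*

- *(a) The hypotheses of Theorem 3.7 hold, and (3.11) holds on $S\cap\mathbb B(z^*,R)$ with $0<\theta\le1$.*
- *(b) We have $z^*\in\Gamma$, $\Omega=\mathbb B(z^*,R)$ for some $R>0$, (A3), and $\sigma+\kappa<1$. Inequality (3.11) holds for $z\in S$ near $z^*$ with $1/2<\theta\le1$, and $z_1$ is sufficiently close to $z^*$. In this case put $\mu=(1+\sigma+\kappa)/2$.*

*Then $\sum\|d_k\|<\infty$, and $(z_k)$ converges in norm to some $z_\infty\in\Gamma$. If $\theta<1$, then*
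$$\|r_k\|=O\big(k^{-1/(1-\theta)}\big),\qquad\|z_k-z_\infty\|=O\big(k^{-\theta/(1-\theta)}\big).$$
*If $\theta=1$, both quantities are $O\big(\exp(-k/(c(1+\omega\Theta)))\big)$.*

*Proof.* For a block, put $D_s=\sqrt{E_s}+2\omega(E_s/\gamma_*)^{\theta/2}$. We show that all late steps form one infinite chain $[s_i,t_i]$ whose blocks satisfy
$$n\sqrt{E_s}\le cD_s.\tag{3.12}$$

This suffices. Indeed, the length of the trajectory from block $i$ onward is then $O(E_{s_i}^{\theta/2})$. If $\theta<1$, geometric summation gives $t_i=O(E_{s_i}^{(\theta-1)/2})$. If $\theta=1$, then $n_i\le c(1+\omega\Theta)$. The rates follow because $E_k\le2E_{s_i}\le2\bar q^{\,i-1}E_{s_1}$ on block $i$.

**Case (a).** The chain was found in Theorem 3.7. Taking the infimum over $u\in\Gamma$ in the first inequality of (3.9) gives (3.12).

**Case (b).** Choose $R'\le R$ such that (3.11) holds on $S\cap\mathbb B(z^*,R')$, and put $\rho=R'/(3+3\lambda M^2)$. Suppose that $z_1,\dots,z_K\in\mathbb B(z^*,\rho)$. Then $\bar z_1,\dots,\bar z_K,z_{K+1}\in\mathbb B(z^*,R')$, and all of Lemma 3.5 applies.

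We first prove (3.12) for blocks with $E_s\le\bar E$, where $\bar E>0$ is independent of $K$ and $z_1$. Write $E=E_s$ and $D=D_s$. Choose $u\in\Gamma$ with $\|z_{s+1}-u\|\le D$. Let $\Lambda\ge4$ and $m=\lceil\Lambda D/\sqrt E\rceil$, and suppose that $n>m$.

Steps in the block have length at most $\sqrt{2E}$. Hence $\|\bar z_k-u\|\le4\Lambda D$ for $s+2\le k\le s+m$. For these $k$, (2.1) and Young's inequality give
$$\langle g_k,\bar z_k-u\rangle\ge b_k-\tfrac L2\sqrt{\gamma_kb_k}\,\|\bar z_k-u\|^2\ge\mu b_k-\zeta,\qquad\zeta=c\lambda L^2\Lambda^4D^4 .$$
Thus $p_{k+1}\ge p_k+2\nu b_k-2\zeta$, by (3.4).

Since $b_{s+1}\le8E$ and $\|d_{s+2}\|\le\sqrt{2E}$, we have $p_{s+2}\ge-cD\sqrt E$ and $\varphi_{s+2}\le6D^2$. Also $b_j+b_{j-1}\ge h_j\ge E/4$ in the block. Therefore
$$\varphi_k-\varphi_{k+1}\ge-cD\sqrt E+\tfrac\nu4(k-s-2)E-2m\zeta .$$
Summing over $s+2\le k\le s+m$ yields
$$\tfrac\nu{32}m^2E\le6D^2+cmD\sqrt E+2m^2\zeta .$$
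If $\zeta\le\nu E/128$, this implies $m\sqrt E\le c_1D$, where $c_1$ depends only on $\sigma$ and $\kappa$.

Fix $\Lambda>c_1$. Since $D^4=O(E^{2\theta})$ and $\theta>1/2$, the condition on $\zeta$ holds once $\bar E$ is small. This contradicts the definition of $m$. Hence $n\le m$, which proves (3.12).

By Lemma 3.5(2), such a block can be of type III only if $1/\lambda\le cL^2D^2$. We decrease $\bar E$ to exclude this.

It remains to keep the iterates in $\mathbb B(z^*,\rho)$. At every step $k\le K$,
$$\|\bar r_k\|\le\|r_k\|+M\|d_k\|,\quad\|d_{k+1}\|\le\|d_k\|+\sqrt{2b_k},\quad\|r_{k+1}\|\le\|r_k\|+M\|d_{k+1}\|.$$
Hence $E_k\le N_1E_{k-1}$, where $N_1\ge1$ depends only on $\lambda M^2$. There are at most $N_0=1+\log_2(\lambda/\gamma_*)$ irregular steps. As long as no block of type III occurs, there are therefore at most $N_0+1$ chains.

Now $E_0\le\lambda M^2\|z_1-z^*\|^2$. If $z_1$ is close enough to $z^*$, induction over the blocks gives
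$$E_k\le(2N_1)^{2N_0+2}E_0\le\bar E\qquad(k\le K).$$
Summing (3.12) along the chains and adding the irregular steps gives $\sum_{k\le K}\|d_{k+1}\|=O(E_0^{\theta/2})$, uniformly in $K$. So $z_{K+1}\in\mathbb B(z^*,\rho)$ whenever $z_1$ lies in a sufficiently small neighbourhood of $z^*$, independent of $K$.

By induction, these conclusions hold for all $K$. All blocks are finite by (3.12), and there are finitely many chains and irregular steps. The last chain is the required one. ∎

Hölder stability was used for the nonlinear Landweber iteration in [9]. The orders in Theorem 3.9 are those known for restarted methods on convex problems [22]. Fast local convergence under an error bound is also available from Levenberg–Marquardt methods with inner iterations [19].

## 4. Examples

**Example 4.1** (Condition (C1) prevents acceleration). Fix $\alpha\in[0,1)$ and $K\ge1$, and put $\beta=(1-\alpha)/(2K)$. Let $C\subset\mathbb R^2$ be the line spanned by $v=(\sqrt{1-\beta},\sqrt\beta)$. Take $A(s,t)=t$, $B=I$ and $Q=\{0\}\subset\mathbb R$.

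Start Algorithm 1.2 at $z_0=z_1=(v,0)$, with any $\alpha_k\in[0,\alpha]$. Write $x_k=\xi_kv$ and $\bar x_k=\bar\xi_kv$. While $\bar\xi_k\ne0$, we have $\pi_k=1$ and $\xi_{k+1}=(1-\gamma_k\beta)\bar\xi_k$. Induction gives
$$\tfrac12\le\bar\xi_k\le1,\qquad0\le\xi_k-\xi_{k+1}\le\frac\beta{1-\alpha}=\frac1{2K}\qquad(k\le K).$$
Consequently,
$$\min_{k\le K+1}\|r_k\|\ge\sqrt{\frac{1-\alpha}{8K}} .$$
On the same problems, Algorithm 1.3 with $\lambda=1$ gives at most $c/K$, by Theorem 3.6.

**Example 4.2** (The assumptions do not imply local convexity). Let $A(x)=e^x$, $B(y)=e^y$, $C=Q=\mathbb R$ and $\Omega=[-\frac14,\frac14]^2$. For a solution $u=(s,s)\in\Omega$,
$$F'(z)(z-u)=\int_y^xe^t(1+t-s)\,dt.$$
So (A1) holds with $\mu=1/2$, and (A2) and (A3) are clear. The Hessian of $F^2/2$ has determinant $-2e^{x+y}F(z)^2$. Hence $F^2$ is not convex in any neighbourhood of any solution.

**Example 4.3** (Theorem 3.9(b) fails for $\theta=1/2$). Let $C=\mathbb R$, $Q=\{0\}$, $B=0$, and
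$$A(x)=x^2\big(2+\sin(4\log|x|)\big),\qquad A(0)=0 .$$
Then $A'$ is Lipschitz, and (3.11) holds on $S$ with $\omega=1$ and $\theta=1/2$. But $A'$ vanishes at the points $e^{-(2j+1)\pi/4}$, which tend to $0$ and are not solutions. Started at any of these points, Algorithm 1.3 does not move.

## References

[3] H. Attouch, J. Peypouquet, *The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$*, SIAM J. Optim., **26** (2016), 1824–1834.

[4] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, (2011).

[5] H. H. Bauschke, T. T. Tung, *FISTA converges only weakly*, arXiv:2612.10287, (2026).

[6] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202.

[7] R. I. Boţ, J. Fadili, D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715, (2025).

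[8] A. Chambolle, C. Dossal, *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl., **166** (2015), 968–982.

[9] M. V. de Hoop, L. Qiu, O. Scherzer, *Local analysis of inverse problems: Hölder stability and iterative reconstruction*, Inverse Problems, **28** (2012), 045001.

[10] Q.-L. Dong, S.-N. He, J. Zhao, *Solving the split equality problem without prior knowledge of operator norms*, Optimization, **64** (2015), 1887–1906.

[11] Q.-L. Dong, D. Jiang, *Solve the split equality problem by a projection algorithm with inertial effects*, J. Nonlinear Sci. Appl., **10** (2017), 1244–1251.

[12] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., **72** (1995), 21–37.

[13] O. Hinder, A. Sidford, N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, Conference on Learning Theory, (2020).

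[14] S. Hubmer, R. Ramlau, *Convergence analysis of a two-point gradient method for nonlinear ill-posed problems*, Inverse Problems, **33** (2017), 095004.

[15] S. Hubmer, R. Ramlau, *Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional*, Inverse Problems, **34** (2018), 095003.

[16] U. Jang, E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, arXiv:2510.23513, (2025).

[17] J. Liang, T. Luo, C.-B. Schönlieb, *Improving "fast iterative shrinkage-thresholding algorithm": faster, smarter, and greedier*, SIAM J. Sci. Comput., **44** (2022), A1069–A1091.

[18] D. Martínez-Rubio, *Smooth quasar-convex optimization with constraints*, preprint, (2025).

[19] N. Marumo, T. Okuno, A. Takeda, *Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence*, Math. Program., (2025).

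[20] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, **8** (1992), 153–175.

[21] B. O'Donoghue, E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., **15** (2015), 715–732.

[22] V. Roulet, A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., **30** (2020), 262–289.

[23] A. Scagliotti, P. Colli Franzone, *A piecewise conservative method for unconstrained convex optimization*, Comput. Optim. Appl., **81** (2022), 251–288.

[24] J.-K. Wang, A. Wibisono, *Continuized acceleration for quasar convex functions in non-convex optimization*, International Conference on Learning Representations, (2023).

Conditions (C1) and (C2) originate in [1], and the weighting by products of inertial parameters implicit in (C) follows [2]:

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

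[2] H. Attouch, A. Cabot, *Convergence rates of inertial forward-backward algorithms*, SIAM J. Optim., **28** (2018), 849–874.
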